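# A Sharp Noise Threshold for Strongly Monotone Stochastic Linear Complementarity Problems with Gaussian Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study stochastic linear complementarity problems with matrix $\bar M+\sigma G$, where $G$ is an $n\times n$ standard Gaussian matrix and $\bar M$ is any matrix with $x^T\bar Mx\ge\mu\|x\|^2$, $\mu>0$. The constant vector may carry independent Gaussian noise. The realizations can stop being monotone at $\sigma\sqrt n=\mu/\sqrt2$. We prove that for $\sigma\sqrt n\le(1-\epsilon)\sqrt2\,\mu$ the realized problem is solvable with high probability, and that the constant $\sqrt2$ cannot be increased. In the same range, the root expected residual of a decision measures its distance to every realized solution, up to explicit factors and an additive fluctuation term. Suppose in addition that $\sigma\sqrt n\le(1-\epsilon)(4-2\sqrt2)\mu$, or that $\bar M$ is a Z-matrix, or that the constant vector has mean zero. Then the realized solution is unique with high probability, and its law is close in total variation to that of the solution of a monotone problem with a deterministic matrix. The probability bounds are nonasymptotic. They contain a logarithmic factor depending on the data, and exclude the case in which $x=0$ solves every scenario.

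**Key words.** Stochastic linear complementarity problem; expected residual minimization; error bound; Kac–Rice formula; Wills functional

## 1 Introduction

The linear complementarity problem LCP$(M,q)$ asks for a vector $x\in R^n$ with
$$x\ge0,\qquad Mx+q\ge0,\qquad x^T(Mx+q)=0 .$$
In a stochastic LCP (SLCP), the data $M(\omega),q(\omega)$ are random, with means $\bar M,\bar q$. Each outcome has its own solution set $\mathrm{SOL}(\omega)$, but a decision often has to be made before $\omega$ is observed. Two ways of making it are standard.

• **Expected value (EV) formulation** [11]: solve LCP$(\bar M,\bar q)$.

• **Expected residual minimization (ERM) formulation** [5]: solve
$$\min_{x\in R^n_+}f(x):=E\|\Phi(x,\omega)\|^2,\qquad \Phi(x,\omega):=\min(x,M(\omega)x+q(\omega)).\tag{1.1}$$

Chen, Zhang and Fukushima [6] call an SLCP monotone when $\bar M$ is positive semi-definite, and observe that its realizations need not be monotone. To explain why ERM solutions are robust, they bound the expected distance to $\mathrm{SOL}(\omega)$ by an expected residual. That bound, however, assumes finitely many scenarios, each monotone and solvable. Related bounds appear in [9]. This leaves a basic question. What does monotonicity *of the mean* say about the problems that are actually realized?

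We address this question for the model
$$M(\omega)=\bar M+\sigma G,\qquad q(\omega)=\bar q+\tau g_0,\qquad x^T\bar Mx\ge\mu\|x\|^2\quad(x\in R^n).\tag{1.2}$$
Here $\mu,\sigma>0$, $\tau\ge0$, and the entries of $G$ and $g_0$ are independent standard normal variables. The matrix $\bar M$ need not be symmetric. Let $\bar x$ be the EV solution, and put
$$L:=\sigma/\mu,\qquad s(x):=\sqrt{\sigma^2\|x\|^2+\tau^2}.$$
Thus $s(x)$ is the standard deviation of each component of $M(\omega)x+q(\omega)$. Unless stated otherwise, we assume $s(\bar x)>0$. This excludes only the case $\tau=0$, $\bar q\ge0$, in which $x=0$ solves every scenario. For $0<\epsilon<1$, our bounds involve the factor
$$\Gamma:=\frac{n(1+nL^2)}{\epsilon^2}\Big(2+\log\frac{n(L\|\bar q\|+\tau)}{s(\bar x)}\Big).\tag{1.3}$$

For $\bar M=\mu I$ and large $n$, the matrix $M(\omega)$ ceases to be positive semi-definite at $L\sqrt n=1/\sqrt2$ [7], and ceases to be copositive at $L\sqrt n=1$ [14]. Our results go past both points.

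1. If $L\sqrt n\le(1-\epsilon)\sqrt2$, then for every mean in (1.2) the realized problem is solvable, except with probability $C\Gamma e^{-c\epsilon^2n}$ (Theorem 2.2). No larger constant has this property (Theorem 2.3).
2. In the same range, $\sqrt{f(x)}$ gives a two-sided error bound for all realized solutions, with high probability and up to an additive multiple of $s(x)$ (Theorem 3.1). This yields a near-optimality property of ERM solutions (Corollary 3.1).
3. If also $L\sqrt n\le(1-\epsilon)(4-2\sqrt2)$, or $\bar q=0$, or $\bar M$ is a Z-matrix, then the realized solution is unique with high probability. In total variation, it behaves like the solution of LCP$(\bar M,\bar q-rg)$, where $g$ is a Gaussian vector and $r$ solves a scalar equation (Theorem 4.1).

For Z-matrices, these results hold under a weaker noise condition adapted to the given mean.

The closest earlier work concerns random Lotka–Volterra systems, whose uninvadable equilibria solve an LCP with mean equal to the identity plus a rank-one matrix. For such models a transition at $\sqrt2$ was predicted by methods of statistical physics [4, 15], and equilibria were counted through the Kac–Rice formula in [18]. The rigorous results of [7], and those of [1] for symmetric noise, concern the monotone regime. These works treat special means whose coordinates essentially decouple. We show that $\sqrt2$ is the threshold for the whole class of strongly monotone means.

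Several ideas are borrowed. Replacing a Gaussian matrix by a Gaussian vector is the theme of Gordon's inequalities [10], which apply to min–max problems. Our signed counting identity is in the spirit of dimensional reduction [17]. The Kac–Rice formula is combined with second moments of determinants in [20]. The step that handles an arbitrary mean is Lemma 2.5, where monotonicity bounds these second moments through the Wills functional [13, 19].

Section 2 proves a comparison inequality and the existence results. Section 3 treats robustness, and Section 4 treats uniqueness and the distribution of the solution.

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, $[z]_+=\max(0,z)$, and $\mathbf 1$ for the vector of ones. The vector $g\in R^n$ is standard Gaussian with density $\varphi$. The letters $C,c$ denote positive absolute constants. An $\ell$-Lipschitz function of $g$ has variance at most $\ell^2$, and each of its one-sided deviations from the mean exceeds $t$ with probability at most $e^{-t^2/(2\ell^2)}$ [3]. We use these facts freely.

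## 2 Existence of solution

### 2.1 A fixed point formulation

Let $S(z)$ be the solution of LCP$(\bar M,\bar q-z)$, and let $S_0(z)$ be that of LCP$(\bar M,-z)$. For $J\subseteq\{1,\dots,n\}$, let $B_J$ be the $n\times n$ matrix with $J\times J$ block $\bar M_{JJ}^{-1}$ and zeros elsewhere. A Z-matrix is a matrix with nonpositive off-diagonal entries. We recall some standard facts.

**Lemma 2.1** [8, 16]

1. *We have $(z-z')^T(S(z)-S(z'))\ge\mu\|S(z)-S(z')\|^2$ and $v^TB_Jv\ge\mu\|B_Jv\|^2$. There are disjoint open polyhedra $K_J$, whose closures cover $R^n$, such that $S(z)=B_J(z-\bar q)$ on $K_J$.*
2. *If $\bar M$ is a Z-matrix, then $B_J\ge0$ entrywise, and $S_0(z)=\max_JB_Jz$ componentwise.*
3. *With $\beta:=(1+\|\bar M\|)/\mu$, we have $\|x-S(z)\|\le\beta\|\min(x,\bar Mx+\bar q-z)\|$.*

For the formula in part 2, note that $x=S_0(z)$ satisfies $\bar M_{JJ}x_J\ge z_J$ for every $J$, with equality when $J$ is the support of $x$.

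Define
$$W:=-(G,g_0),\qquad\Theta(z):=(\sigma S(z),\tau)\in R^{n+1},\qquad h(z):=\|\Theta(z)\|=s(S(z)).$$
The map $z\mapsto S(z)$ is a bijection from the solutions of
$$z=W\Theta(z)\tag{2.1}$$
onto $\mathrm{SOL}(\omega)$. The map $\Theta$ is $L$-Lipschitz. On $K_J$, its derivative $A=A(z)$ satisfies $\|Av\|=\sigma\|B_Jv\|$ and
$$\det(I-WA)=\det M(\omega)_{JJ}/\det\bar M_{JJ}.$$
The sign of this determinant is called the *index* of the solution. Let $N$ be the number of solutions and $N_-$ the number of those with negative index.

**Assumption I.** One of the following conditions holds.

(A) $\sigma\sqrt{n/2}\le(1-\epsilon)\mu$.

(Z) $\bar M$ is a Z-matrix and $\sigma E\|S_0(g)\|\le1-\epsilon$.

For Z-matrices, (A) implies (Z), because $\mu\|S_0(g)\|\le\|[g]_+\|$. Under (A) we have $L^{-2}\ge n/2$.

In each case we fix a convex set $\mathcal V\ni0$, its support function $p$, and a map $\Psi$ on $\bigcup_JK_J$:
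$$\begin{array}{llll}
\text{(A)}&\mathcal V=\{v\ge0:\|v\|\le L\},&p(v)=L\|[v]_+\|,&\Psi=\sigma LS;\\[2pt]
\text{(Z)}&\mathcal V=\mathrm{conv}\bigcup_J\{\sigma B_J^Tv:v\ge0,\ \|v\|\le1\},&p(v)=\sigma\|S_0(v)\|,&\Psi=\nabla(h^2/2).
\end{array}$$
In case (Z), the components of $S$ are nonnegative and convex. Hence $h^2$ is convex, and $\Psi=\sigma^2B_J^TS$ on $K_J$. Lemma 2.1 gives the following properties in both cases.

(P1) $p$ is $L$-Lipschitz and $Ep(g)\le1-\epsilon$.

(P2) $\Psi$ is monotone, and affine on each $K_J$. Moreover, $\Psi(z)\in h(z)\mathcal V$ and $v^T\Psi'(z)v\ge\|A(z)v\|^2$.

(P3) If $p(u)\le1$ and $p(-u)\le1$, then $\sigma\|B_Ju\|\le\sqrt2$ for all $J$.

### 2.2 Counting fixed points

In this subsection, $\Theta:R^n\to R^m$ is any continuous piecewise affine map with finitely many polyhedral pieces, $h=\|\Theta\|$, and $W$ is an $n\times m$ standard Gaussian matrix. We begin with a well-known type of moment formula.

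**Lemma 2.2** *For $X\in R^{n\times n}$ and $A\in R^{m\times n}$,*
$$E\det(X-WA)^2=\int_0^\infty e^{-t}\det(X^TX+tA^TA)\,dt .$$

**Proof:** By continuity we may take $X$ invertible. Replacing $A$ by $AX^{-1}$ reduces the claim to $X=I$. By orthogonal invariance, we may then replace $WA$ by $G\,\mathrm{diag}(\alpha_i)$, where the $\alpha_i^2$ are the eigenvalues of $A^TA$. Distinct principal minors of $G$ are orthogonal in $L^2$, and $E(\det G_{JJ})^2=|J|!$. So both sides equal $\sum_J|J|!\prod_{i\in J}\alpha_i^2$. ∎

At a point $z$ interior to a piece, with $h(z)>0$, put
$$A=\Theta'(z),\quad\theta=\Theta/h,\quad u=z/h,\quad a=A^T\theta=\nabla h,\quad b=\Theta-Az,\quad A_\perp=(I-\theta\theta^T)A .$$
Given $W\Theta(z)=z$, that is, $W\theta=u$, the determinant $\det(I-WA)$ is distributed as
$$d(z):=\det(I-ua^T-WA_\perp).\tag{2.2}$$
Define
$$D(z)^2:=\int_0^\infty e^{-t}\det(I+tA^TA)\,dt,\qquad \bar k(z):=\frac{\|b\|}{h}\,D\,h^{-n}\varphi(u).$$

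**Lemma 2.3** *Almost surely, the solutions of (2.1) with $h>0$ are finite in number and lie in the interiors of pieces. The expected number of them in a Borel set $T$ is $\int_Tk$, and the expected number with negative index is $\int_Tk_-$, where*
$$k\le\bar k,\qquad k_-\le\mathcal P\{d<0\}^{1/2}\,\bar k,\qquad k_0:=k-2k_-=\varphi(u)\det u'(z).\tag{2.3}$$

**Proof:** Extend each affine piece to $R^n$, and consider the field $z-W\Theta(z)$ on $\{\Theta\ne0\}$. It is smooth and Gaussian, with covariance $h^2I$. Its Jacobian determinant does not depend on $z$ and is almost surely nonzero. So each piece has at most one zero, and the Kac–Rice formula, with or without a weight depending on this determinant, applies [2, Theorems 6.2 and 6.4]. It gives
$$k=E|d|\,h^{-n}\varphi(u),\qquad k_-=E[-d]_+\,h^{-n}\varphi(u).$$
The boundaries of the pieces are null sets, so almost surely they contain no zero.

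The matrix in (2.2) has independent rows. By multilinearity, $Ed=1-a^Tu$. Since $u'=h^{-1}(I-ua^T)$, the formula for $k_0$ follows.

For the two inequalities it suffices to prove $Ed^2\le(\|b\|D/h)^2$. Complete $\theta$ to an orthogonal matrix $(\theta,Q)$. We have $\det(I_n-WA)=\det(I_m-AW)$. Under the conditioning, $(I_m-AW)\theta=b/h$, while the law of $WQ$ is unchanged. Hence $|d|$ is distributed as $|\det(b/h,\ Q-AWQ)|$.

For $\lambda>0$, the variable $\det(\lambda b/h,\ Q-AWQ)$ is the conditional expectation, given $WQ$, of $\det\big((\lambda b/h,Q)-AW(\theta,Q)\big)$. Jensen's inequality, the transposed form of Lemma 2.2 and $QQ^T\preceq I$ give
$$\lambda^2Ed^2\le\int_0^\infty e^{-t}\det\Big(\frac{\lambda^2bb^T}{h^2}+I+tAA^T\Big)dt\le\Big(1+\frac{\lambda^2\|b\|^2}{h^2}\Big)D^2 .$$
Divide by $\lambda^2$ and let $\lambda\to\infty$. ∎

**Lemma 2.4** *Suppose $h(0)>0$, and let $h_\infty(v)=\lim_{r\to\infty}h(rv)/r$. The expected sum of the indices of the solutions of (2.1) is $\mathcal P\{h_\infty(g)<1\}$. In particular, for every $A\in R^{m\times n}$,*
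$$\mathcal P\{\det(I-WA)<0\}=\tfrac12\,\mathcal P\{\|Ag\|>1\}.\tag{2.4}$$

**Proof:** Every solution has $h>0$, so the expected sum is $\int k_0$. We evaluate this integral by the area formula for $z\mapsto u(z)$. The preimages of $v$ are the points $rv$ with $r=h(rv)>0$. For almost every $v$ they are finite in number and regular. At each of them, $\det u'$ has the sign of $1-a^Tv$, which is the derivative of $r-h(rv)$.

This function of $r$ is negative at $0$, and for large $r$ it has the sign of $1-h_\infty(v)$. By homogeneity, $h_\infty(v)\neq1$ almost everywhere. So the signs add up to $1$ if $h_\infty(v)<1$, and to $0$ otherwise.

For (2.4), take $\Theta(z)=(Az,1)$, which has exactly one fixed point almost surely. We get $E\,\mathrm{sign}\det(I-WA)=\mathcal P\{\|Ag\|<1\}$. ∎

### 2.3 Comparison with monotone problems

We return to the map $\Theta$ of Section 2.1, and write $\delta:=\exp(-\epsilon^2/(8L^2))$. The inequality of McMullen [13], in the Gaussian form given by Vitale [19], states that for every compact convex set $\mathcal K\subset R^n$,
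$$E\exp\max_{v\in\mathcal K}\big(v^Tg-\tfrac12\|v\|^2\big)\le\exp\big(E\max_{v\in\mathcal K}v^Tg\big).\tag{2.5}$$

**Lemma 2.5** *Under Assumption I, for all $\bar q$, $\tau\ge0$ and $r>0$,*
$$E\big[D(rg)^2\,1_{\{h(rg)\le r\}}\big]\le1/\epsilon,\qquad\mathcal P\{\|A(rg)\|_F^2>1-\epsilon/2,\ h(rg)\le r\}\le\delta .$$

**Proof:** Fix $t\ge0$ and put $\Lambda(y)=y+t\Psi(ry)/r$. Since $\Psi$ is monotone, $\Lambda$ is injective. If a matrix has a positive definite symmetric part, its determinant is at least that of the symmetric part. So (P2) gives
$$\det\Lambda'(y)\ge\det\big(I+tA(ry)^TA(ry)\big).$$
If $h(ry)\le r$, then (P2) also gives $y\in\Lambda(y)-t\mathcal V$. Therefore $\varphi(y)\le\max_{v\in t\mathcal V}\varphi(\Lambda(y)-v)$. Changing variables by $\Lambda$, and using (2.5) and (P1), we obtain
$$E\big[\det(I+tA(rg)^TA(rg))\,1_{\{h(rg)\le r\}}\big]\le\int\max_{v\in t\mathcal V}\varphi(\zeta-v)\,d\zeta\le e^{t(1-\epsilon)}.\tag{2.6}$$
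Integration against $e^{-t}dt$ proves the first claim.

Since $\|A\|\le L$, we have $\log\det(I+tA^TA)\ge t(1-tL^2/2)\|A\|_F^2$. The second claim follows from (2.6) and Markov's inequality with $t=\epsilon/(2L^2)$. ∎

Let $\eta:=\epsilon/(4n)$ and $Z_r:=\{z:h(z)\le r\le e^\eta h(z)\}$. The next theorem transfers rare events from the monotone problems LCP$(\bar M,\bar q-rg)$ to the realized problem.

**Theorem 2.1** *Under Assumption I, for every Borel set $T\subseteq\{h>0\}$,*
$$E\,\#\{z\in T:z=W\Theta(z)\}\le\int_T\bar k\le C\Gamma\,\sup_{r>0}\mathcal P\{rg\in T\cap Z_r\}^{1/4}.$$
*The same bound holds, with the same $\Gamma$, if $(\bar q,\tau)$ is replaced by $(\mathbf 1,0)$.*

**Proof:** Put $h^*=L\|\bar q\|+\tau$ and $h_*=s(\bar x)=h(0)$. Then $h_*\le h^*$ and $\|b\|\le h^*$. Also $h(z)+L\|z\|\ge h_*$ whenever $h(z)>0$. For $(\bar q,\tau)=(\mathbf 1,0)$ these facts hold with $h_*=L$, because $h(z)>0$ forces $z_i>1$ for some $i$.

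If $h(z)>0$, then $\int_0^\infty1_{Z_r}(z)\,dr/r=\eta$. For $z=ry\in Z_r$ we have $h^{-n}\varphi(u)\le2r^{-n}\varphi(y)$ and $1/h\le2/r$. We also have
$$\max(\|b\|,h_*)\le h+L\|z\|\le r(1+L\|y\|).$$
Hence
$$\|b\|/h\le2(1+L\|y\|)^2\min(1,\ h^*/r,\ r/h_*).$$
The integral of this minimum against $dr/r$ is $2+\log(h^*/h_*)$. By Fubini's theorem,
$$\int_T\bar k\le\frac4\eta\Big(2+\log\frac{h^*}{h_*}\Big)\sup_{r>0}E\big[(1+L\|g\|)^2D(rg)\,1_{\{rg\in T\cap Z_r\}}\big].\tag{2.7}$$
So far Assumption I has not been used. Now apply Hölder's inequality with exponents $4,2,4$. The first factor is at most $C(1+nL^2)$, and the second is at most $\epsilon^{-1/2}$ by Lemma 2.5. ∎

If $rg\in Z_r$, then $u(rg)=\kappa g$ for some $\kappa\in[1,e^\eta]$. Let $p_1\ge0$ be any positively homogeneous $L$-Lipschitz function with $Ep_1(g)\le1-\epsilon$. Since $e^\eta(1-\epsilon/2)\le1-\epsilon/4$, concentration gives
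$$\mathcal P\{\max\nolimits_\pm p_1(\pm\kappa g)>1-\epsilon/4\ \text{ for some }\kappa\in[1,e^\eta]\}\le2\delta.\tag{2.8}$$

**Theorem 2.2** *Consider the model (1.2) under Assumption I. With probability at least $1-C\Gamma e^{-c\epsilon^2/L^2}$, the problem LCP$(M(\omega),q)$ has a solution for every $q\in R^n$. Moreover, $EN\le C\Gamma$.*

**Proof:** The bound on $EN$ is Theorem 2.1 with $T=\{h>0\}$.

For solvability, consider the data $(\bar q,\tau)=(\mathbf 1,0)$. We claim that $h(z)\le p(z)$. In case (A), complementarity shows that $x=S(z)$ satisfies $\mu\|x\|^2\le x^Tz\le\|x\|\,\|[z]_+\|$. In case (Z), we have $0\le S(z)=S_0(z-\mathbf 1)\le S_0(z)$. This proves the claim.

Every nonzero solution of LCP$(M(\omega),\mathbf 1)$ therefore has $p(u)\ge1$. By Theorem 2.1 and (2.8), such a solution exists with probability at most $C\Gamma\delta^{1/4}$. Almost surely all principal minors of $M(\omega)$ are nonzero, so LCP$(M(\omega),0)$ has only the zero solution. By Karamardian's theorem [12], if LCP$(M,0)$ and LCP$(M,\mathbf 1)$ both have only the zero solution, then LCP$(M,q)$ is solvable for every $q$. ∎

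### 2.4 Sharpness

**Theorem 2.3** *Fix $\alpha>\sqrt2$. Let $\bar M=\mu I$, $\bar q=-\mathbf 1$, $\tau=0$ and $\sigma\sqrt n=\alpha\mu$. Then $\mathcal P\{\mathrm{SOL}(\omega)\ne\emptyset\}=O(n^{-1/4})$ as $n\to\infty$.*

**Proof:** We bound $EN\le\sum_{J\neq\emptyset}\int_{K_J}\bar k$. Constants in this proof may depend on $\alpha$. Put $\lambda=1/L=\sqrt n/\alpha$. Omitting its last, zero, component, we have $\Theta(z)=[z+\mathbf 1]_+/\lambda$. On $K_J$ with $|J|=j$,
$$\|b\|=\sqrt j/\lambda,\qquad D^2=\int_0^\infty e^{-t}(1+t/\lambda^2)^jdt\le e^{\lambda^2}\lambda^{-2j}j!\,.$$
Choose $\gamma\in(\alpha^{-2},1/2)$. Then choose $\xi>0$ so small that $(1+\xi)\alpha^{-2}\le\gamma$ and $(1+2\xi)e^{-2(1/2-\gamma)^2}<1$.

First consider $j\le(1+\xi)\lambda^2$. The inequality $1+t/\lambda^2\le(1+2\xi)\exp\big(t/((1+2\xi)\lambda^2)\big)$ gives $D^2\le(1+2\xi)^{n+1}/\xi$. If $rg$ lies in one of these cells, then $g$ has at most $\gamma n$ positive components. This has probability at most $e^{-2(1/2-\gamma)^2n}$. By (2.7), with $\epsilon=1/2$ and $h^*=h_*$, and the Cauchy–Schwarz inequality, the total contribution of these cells is exponentially small.

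Now let $j>(1+\xi)\lambda^2$, and let $F$ be the standard normal distribution function. Write $z_J=\lambda\theta/v-\mathbf 1$, where $v=1/h$ and $\theta$ lies in the positive part $\mathbb S_+$ of the unit sphere $\mathbb S\subset R^j$. Integrating over $z_i<-1$ for $i\notin J$, we find
$$\int_{K_J}\bar k\le\frac{\sqrt j}{\lambda}\,\frac{\sqrt{j!}}{(2\pi)^{j/2}}\int_0^\infty\!\!\int_{\mathbb S_+}e^{\lambda v\|\theta\|_1-jv^2/2}\,F(-v)^{n-j}\,d\theta\,dv .$$
By Stirling's formula, $\sqrt{j!}\,(2\pi)^{-j/2}|\mathbb S|\le Cj^{3/4}$.

Let $c_0=(1+\xi/2)^{-1/2}$, and let $\tilde g\in R^j$ be standard Gaussian. For large $n$ we have $\lambda\le c_0\sqrt{j-1}\le c_0E\|\tilde g\|$. Jensen's inequality in the radial variable gives
$$\frac1{|\mathbb S|}\int_{\mathbb S_+}e^{\lambda v\|\theta\|_1}d\theta\le2^{-j}Ee^{c_0v\|\tilde g\|_1}=\big(e^{c_0^2v^2/2}F(c_0v)\big)^j .$$
By the binomial theorem, these cells contribute at most $O(n^{3/4})\int_0^\infty\psi(v)^ndv$, where
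$$\psi(v)=e^{-(1-c_0^2)v^2/2}F(c_0v)+F(-v).$$
We have $\psi(0)=1$, $\psi'(0)<0$ and $\psi(v)<1$ for $v>0$, and $\psi$ has Gaussian decay. Thus $\psi(v)\le e^{-c_1v}$ for some $c_1>0$, and the integral is $O(1/n)$. ∎

## 3 Robust solution

Fix a decision $x\in R^n_+$, and write
$$s=s(x),\qquad R(u):=\|\min(x,\bar Mx+\bar q-su)\|.$$
The function $R$ is $s$-Lipschitz, and $R(g)$ has the law of $\|\Phi(x,\omega)\|$. In particular, $ER(g)^2=f(x)$. We first prove a deterministic estimate.

**Lemma 3.1** *Suppose Assumption I holds, $\max_\pm p(\pm u)\le1-\epsilon/4$ and $r=h(ru)$. Then*
$$\|x-S(ru)\|\le\frac{24\beta}\epsilon\max_\pm R(\pm u).$$

**Proof:** Put $\hat x=S(ru)$, $x'=S(su)$, $\Delta=\|\hat x-x\|$ and $R_*=\max_\pm R(\pm u)$. By Lemma 2.1, $\Delta':=\|x'-x\|\le\beta R_*$. Since $r=s(\hat x)$, we also have $|r-s|\le\sigma\Delta$.

*Case (A).* Let $m_i=\min(x_i,s|u_i|)$. One of the two numbers $(\bar Mx+\bar q)_i\pm su_i$ has absolute value at least $s|u_i|$. Its minimum with $x_i$ has absolute value at least $m_i$. Hence
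$$\|m\|^2\le R(u)^2+R(-u)^2\le2R_*^2.\tag{3.1}$$
From $s|u_i|x_i\le m_i(x_i+s|u_i|)$ and $\sigma\|x\|\le s$, we get
$$\sum_i|u_i|x_i\le\sqrt2R_*(1/\sigma+\|u\|).$$
This is also true when $s=0$, since then $x=0$.

Choose $w=\pm u$ with $(r-s)u=|r-s|w$. Because $\hat x\ge0$,
$$w^T(\hat x-x')\le\|[w]_+\|\Delta+\sum_i|u_i|x_i+\|u\|\Delta'.$$
Lemma 2.1 gives $\mu\|\hat x-x'\|^2\le|r-s|\,w^T(\hat x-x')$. Moreover, $L\|[w]_+\|\le1-\epsilon/4$ and $L\|u\|\le\sqrt2$. Consequently,
$$\Delta^2-2\Delta\Delta'\le\|\hat x-x'\|^2\le\Delta\Big[(1-\epsilon/4)\Delta+\sqrt2R_*(1/\mu+\sqrt2)+\sqrt2\Delta'\Big].$$
Since $\beta\ge1+1/\mu$, this gives $\epsilon\Delta/4\le(4+\sqrt2)\beta R_*$, which proves the claim.

*Case (Z).* The derivative of $t\mapsto S(tu)$ is almost everywhere of the form $B_Ju$, and $\pm B_Ju\le S_0(\pm u)$. As $S\ge0$, the function $t\mapsto h(tu)$ is $(1-\epsilon/4)$-Lipschitz. Therefore
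$$|r-s|\le|h(ru)-h(su)|+|s(x')-s(x)|\le(1-\epsilon/4)|r-s|+\sigma\Delta'.$$
By (P3), $\|\hat x-x'\|\le\sqrt2|r-s|/\sigma\le4\sqrt2\Delta'/\epsilon$. The claim follows from $\Delta\le\Delta'+\|\hat x-x'\|$. ∎

**Theorem 3.1** *Consider the model (1.2) under Assumption I. Fix $x\in R^n_+$ and $t\ge1$. With probability at least $1-C\Gamma(e^{-c\epsilon^2/L^2}+e^{-ct^2})$, the set $\mathrm{SOL}(\omega)$ is nonempty and every $\hat x\in\mathrm{SOL}(\omega)$ satisfies*
$$\frac{\sqrt{f(x)}-2t\,s(x)}{1+\|M(\omega)\|}\ \le\ \|x-\hat x\|\ \le\ \frac{24(1+\|\bar M\|)}{\epsilon\mu}\Big(\sqrt{f(x)}+2t\,s(x)\Big).\tag{3.2}$$

**Proof:** Nonemptiness follows from Theorem 2.2. The function $g\mapsto\max_{1\le\kappa\le e^\eta}R(\kappa g)$ is $e^\eta s$-Lipschitz. Its mean is at most $\sqrt{f(x)}+(e^\eta-1)s\sqrt n\le\sqrt{f(x)}+s$. So it exceeds $\sqrt{f(x)}+2ts$ with probability at most $e^{-t^2/4}$. The same is true with $-g$ in place of $g$.

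Let $T$ be the set of $z$ with $h(z)>0$ such that
$$\max\nolimits_\pm p(\pm u(z))>1-\epsilon/4\qquad\text{or}\qquad\max\nolimits_\pm R(\pm u(z))>\sqrt{f(x)}+2ts .$$
By (2.8) and Theorem 2.1, $T$ contains a solution of (2.1) with probability at most $C\Gamma(2\delta+2e^{-t^2/4})^{1/4}$. For every solution outside $T$, Lemma 3.1 with $r=h(z)$ gives the upper bound in (3.2).

For the lower bound, $\Phi(\hat x,\omega)=0$ implies $\|\Phi(x,\omega)\|\le(1+\|M(\omega)\|)\|x-\hat x\|$. The variance of $R(g)$ is at most $s^2$, so $ER(g)\ge\sqrt{f(x)}-s$. Hence $\|\Phi(x,\omega)\|\ge\sqrt{f(x)}-2ts$, except with probability $e^{-t^2/2}$. ∎

Problem (1.1) has a solution because $\bar M$ is positive definite [6]. Applying Theorem 3.1 to such a solution $x^*$ and to a competitor $x$, and using $f(x^*)\le f(x)$, we obtain the following.

**Corollary 3.1** *Consider the model (1.2) under Assumption I. Let $x^*$ solve (1.1), and fix any $x\in R^n_+$ and $t\ge1$. With probability at least $1-C\Gamma(e^{-c\epsilon^2/L^2}+e^{-ct^2})$,*
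$$\max_{\hat x\in\mathrm{SOL}(\omega)}\|x^*-\hat x\|\le\frac{24\beta}{\epsilon}\Big[(1+\|M(\omega)\|)\,\mathrm{dist}(x,\mathrm{SOL}(\omega))+2t\big(s(x)+s(x^*)\big)\Big].$$

**Remark 3.1** Under (A), $\|M(\omega)\|\le\|\bar M\|+3\sigma\sqrt n\le6\|\bar M\|$, except with probability $e^{-n/2}$. So the factors in (3.2) do not grow with $n$ when $\|\bar M\|$ and $1/\mu$ are bounded. If $j$ components of $x$ are at least $s(x)$, then taking expectations in (3.1) gives $f(x)\ge j\,s(x)^2/7$. One may take $t$ of order $\sqrt{\log\Gamma}$, so the additive terms in (3.2) are negligible once $j$ is large compared with $\log\Gamma$.

## 4 Uniqueness and distribution of the solution

Consider the scalar equation
$$r=s(S(rg)),\qquad r>0.\tag{4.1}$$
It involves only the monotone problems LCP$(\bar M,\bar q-rg)$. When it has exactly one root, we denote the root by $r(g)$.

**Assumption II.** One of the following conditions holds.

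(U1) $\sigma\sqrt n\le(1-\epsilon)(4-2\sqrt2)\mu$.

(U2) Condition (Z).

(U3) Condition (A) and $\bar q=0$.

Condition (U1) implies (A). We use the objects of case (A) under (U1) and (U3), and those of case (Z) under (U2).

**Theorem 4.1** *Consider the model (1.2) under Assumption II, and put $\delta_1=C\Gamma e^{-c\epsilon^4/L^2}$. Then*
$$E|N-1|\le\delta_1,\qquad EN_-\le\delta_1 .$$
*Equation (4.1) has exactly one root with probability at least $1-\delta_1$. For every Borel set $H\subseteq R^n$,*
$$\Big|\mathcal P\{N=1,\ \mathrm{SOL}(\omega)\subseteq H\}-\mathcal P\{r(g)\text{ is defined and }S(r(g)g)\in H\}\Big|\le\delta_1 .$$

**Proof:** Put $p_1(u)=L(\|u\|+\|[u]_+\|)/2$ under (U1), and $p_1=p$ otherwise. Then $p_1\ge p$, and $p_1$ is positively homogeneous and $L$-Lipschitz. Also $Ep_1(g)\le1-\epsilon$, since $(4-2\sqrt2)(1+1/\sqrt2)/2=1$. We first show that, wherever the derivative exists,
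$$\frac{d}{dr}h(ru)\le p_1(u).\tag{4.2}$$

Because $S\ge0$, this derivative is at most $\sigma\max_J\|[B_Ju]_+\|$. Under (U2), the latter equals $p(u)$. In general, $u^TB_Ju\ge\mu\|B_Ju\|^2$ says that $\|\mu B_Ju-u/2\|\le\|u\|/2$. This gives $\mu\|[B_Ju]_+\|\le(\|[u]_+\|+\|u\|)/2$ and settles (U1). Under (U3), $h(ru)^2=\tau^2+r^2\sigma^2\|S_0(u)\|^2$, so the derivative is at most $\sigma\|S_0(u)\|\le p(u)$.

Define
$$U_0=\{u:\max\nolimits_\pm p_1(\pm u)\le1-\epsilon/4\},\qquad T_0=\{z:h(z)>0,\ u(z)\in U_0\}.$$
For $u\in U_0$, the function $r-h(ru)$ is negative at $0$ and has slope at least $\epsilon/4$. So it has exactly one root. Thus $z\mapsto u(z)$ is a bijection from $T_0$ onto $U_0$, with inverse $u\mapsto r(u)u$, and $1-a^Tu\ge\epsilon/4$ almost everywhere on $T_0$. By (2.3), $k_01_{T_0}$ is the density of $r(g)g$ on the event $\{g\in U_0\}$. This event has probability at least $1-2\delta$ by (2.8).

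Next we bound $k_-$. Let $T_1=\{z\in T_0:\|A(z)\|_F^2\le1-\epsilon/2\}$. Theorem 2.1, Lemma 2.5 and (2.8) give
$$\int_{\{h>0\}\setminus T_1}\bar k\le C\Gamma\delta^{1/4}.\tag{4.3}$$
For $z\in T_1$, we factor (2.2) as
$$d=(1-a^Tu)\det(I-W\tilde A),\qquad \tilde A=A_\perp(I-ua^T)^{-1}=A_\perp+\frac{A_\perp u\,a^T}{1-a^Tu}.$$
By (P3), $\|A_\perp u\|\le\sqrt2$, and hence
$$\|\tilde Ag\|\le\|Ag\|+\frac{4\sqrt2}{\epsilon}|a^Tg|.$$
Here $E\|Ag\|\le\|A\|_F\le1-\epsilon/4$, while $\|A\|\le L$ and $\|a\|\le L$. So (2.4) and concentration yield
$$\mathcal P\{d<0\}\le\mathcal P\{\|Ag\|>1-\epsilon/8\}+\mathcal P\{|a^Tg|>\epsilon^2/(32\sqrt2)\}\le3e^{-c\epsilon^4/L^2}.$$
Combining this with (2.3), (4.3) and $\int\bar k\le C\Gamma$, we obtain $EN_-=\int k_-\le C\Gamma e^{-c\epsilon^4/L^2}$. It follows that
$$\int|k-k_01_{T_0}|\le\int_{\{h>0\}\setminus T_0}k+2\int k_-\le C\Gamma e^{-c\epsilon^4/L^2}.\tag{4.4}$$

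In particular, $EN-1$ is at most the right-hand side of (4.4). Since $E|N-1|=EN-1+2\mathcal P\{N=0\}$, Theorem 2.2 gives the bound on $E|N-1|$.

Finally, (4.4) bounds the difference between $E\,\#(\mathrm{SOL}(\omega)\cap H)$ and $\mathcal P\{g\in U_0,\ S(r(g)g)\in H\}$. The first quantity differs from $\mathcal P\{N=1,\ \mathrm{SOL}(\omega)\subseteq H\}$ by at most $E[N1_{\{N\ge2\}}]\le2E|N-1|$. Removing the restriction $g\in U_0$ from the second changes it by at most $2\delta$. Adjusting $C$ and $c$ completes the proof. ∎

Since the approximation is in total variation, it also covers discontinuous statistics of the solution, such as its support.

Condition (Z) is sharp for each individual Z-matrix, in the following sense.

**Corollary 4.1** *For every mean in (1.2) with $s(\bar x)>0$, and every $\sigma>0$,*
$$E(N-2N_-)=\mathcal P\{\sigma\|S_0(g)\|<1\}.$$
*Consequently, if $\sigma E\|S_0(g)\|\ge1+\epsilon$, then $E|N-1|+2EN_-\ge1-e^{-\epsilon^2/(2L^2)}$.*

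**Proof:** We have $\|S(z)-S_0(z)\|\le\|\bar q\|/\mu$, so $h_\infty=\sigma\|S_0\|$. The identity is then Lemma 2.4. The inequality follows from concentration and $1-(N-2N_-)\le|N-1|+2N_-$. ∎

Thus, for a Z-matrix with $L^{-2}$ large compared with $\epsilon^{-4}\log\Gamma$, the quantities $E|N-1|$ and $EN_-$ are both small when $\sigma E\|S_0(g)\|\le1-\epsilon$. They cannot both be small when $\sigma E\|S_0(g)\|\ge1+\epsilon$.

## 5 Final remark

Under independent Gaussian noise, strong monotonicity of the mean gives solvability and an expected residual error bound up to twice the noise level at which monotonicity of the realizations can fail. The result also applies to regularization. If $\bar M$ is only positive semi-definite, then adding $\mu I$ with $\mu=\sigma\sqrt{n/2}/(1-\epsilon)$ gives condition (A). For $\bar M=0$, Theorem 2.3 shows that no smaller multiple of $\sigma\sqrt n$ than $1/\sqrt2$ suffices.

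Two questions remain open. For general $\bar M$ and $\bar q$, we have not decided uniqueness when $4-2\sqrt2\le\sigma\sqrt n/\mu<\sqrt2$. The only missing ingredient in that range is the slope estimate (4.2). Our proofs also use both the independence and the normality of the noise, and we do not know how far these can be relaxed.

## References

[1] I. Akjouj, W. Hachem, M. Maïda and J. Najim, Equilibria of large random Lotka–Volterra systems with vanishing species: a mathematical approach, arXiv:2302.07820.

[2] J.-M. Azaïs and M. Wschebor, *Level Sets and Extrema of Random Processes and Fields*, Wiley, Hoboken, 2009.

[3] S. Boucheron, G. Lugosi and P. Massart, *Concentration Inequalities*, Oxford University Press, Oxford, 2013.

[4] G. Bunin, Ecological communities with Lotka–Volterra dynamics, *Phys. Rev. E*, **95** (2017) 042414.

[5] X. Chen and M. Fukushima, Expected residual minimization method for stochastic linear complementarity problems, *Math. Oper. Res.*, **30** (2005) 1022–1038.

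[6] X. Chen, C. Zhang and M. Fukushima, Robust solution of monotone stochastic linear complementarity problems, preprint, July 2005; revised version in *Math. Programming*, **117** (2009) 51–80.

[7] M. Clenet, F. Massol and J. Najim, Equilibrium and surviving species in a large Lotka–Volterra system of differential equations, *J. Math. Biol.*, **87** (2023) 13.

[8] R.W. Cottle, J.-S. Pang and R.E. Stone, *The Linear Complementarity Problem*, Academic Press, New York, 1992.

[9] H. Fang, X. Chen and M. Fukushima, Stochastic $R_0$ matrix linear complementarity problems, *SIAM J. Optim.*, **18** (2007) 482–506.

[10] Y. Gordon, Some inequalities for Gaussian processes and applications, *Israel J. Math.*, **50** (1985) 265–289.

[11] G. Gürkan, A.Y. Özge and S.M. Robinson, Sample-path solution of stochastic variational inequalities, *Math. Programming*, **84** (1999) 313–333.

[12] S. Karamardian, The complementarity problem, *Math. Programming*, **2** (1972) 107–129.

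[13] P. McMullen, Inequalities between intrinsic volumes, *Monatsh. Math.*, **111** (1991) 47–53.

[14] A. Montanari and E. Richard, Non-negative principal component analysis: message passing algorithms and sharp asymptotics, *IEEE Trans. Inform. Theory*, **62** (2016) 1458–1484.

[15] M. Opper and S. Diederich, Phase transition and 1/f noise in a game dynamical model, *Phys. Rev. Lett.*, **69** (1992) 1616–1619.

[16] J.-S. Pang, A posteriori error bounds for the linearly-constrained variational inequality problem, *Math. Oper. Res.*, **12** (1987) 474–484.

[17] G. Parisi and N. Sourlas, Random magnetic fields, supersymmetry, and negative dimensions, *Phys. Rev. Lett.*, **43** (1979) 744–745.

[18] V. Ros, F. Roy, G. Biroli, G. Bunin and A.M. Turner, Generalized Lotka–Volterra equations with random, nonreciprocal interactions: the typical number of equilibria, *Phys. Rev. Lett.*, **130** (2023) 257401.

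[19] R.A. Vitale, The Wills functional and Gaussian processes, *Ann. Probab.*, **24** (1996) 2172–2178.

[20] On the number of equilibria of random recurrent neural networks, preprint, arXiv:2612.43803.
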